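# Tapered Sieve Plateau Variance Estimators: Minimax up to a Logarithm on Every Sieve for Light-Tailed, Short-Range Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

> Consider one sample of $n$ dependent observations, an asymptotically linear estimator, and a collection $T$ of candidate dependence structures (a sieve), one of which is correct. Davies and van der Laan proposed estimating the asymptotic variance from a plateau among the candidate variance estimates. Their consistency theorem assumes a common bounded neighborhood for all candidates, an entropy bound, and a successful selection. We replace these three assumptions by one number $W(T)$, the value of a convex program defined for every sieve. If the influence functions have uniformly summable covariances and satisfy a Hanson–Wright inequality, a tapered plateau estimator has error of order $W(T)/n$, plus a term for estimating the influence functions. Conversely, on every sieve, no estimator has worst-case error of smaller order than $W(T)/(n\log n)$, even for Gaussian data with known mean and nonnegative covariances. In this model, with known influence functions, we also obtain two rates with no logarithmic gap: $\min\{1,\sqrt{d\log(2N)/n}\}$ for the hardest list of $N$ graphs of degree $d$, and $(d/n)^{1/3}$ for time-varying lags whose average is at most $d$.

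## 1 Introduction

It helps to begin with a case in which nothing has to be selected. Let $\psi_n-\psi_0$ agree in first order with an average of $n$ mean zero influence functions, and suppose we are told which pairs of them are correlated. We can sum the products of the estimated influence functions over those pairs and divide by $n$. This estimates the variance of $\sqrt n(\psi_n-\psi_0)$, and a Wald interval follows. The sample variance, the cluster-robust variance and the truncated lag-window estimator all have this form.

This paper studies the case in which we have only a collection of candidate sets of correlated pairs. Davies and van der Laan [2014] call such a collection a sieve. They compute one estimate per candidate and look for a plateau on which further covariances no longer change the answer. Their Theorem 2 gives the rate $n^{-1/2}$, plus a term for selection and nuisance estimation. It assumes that all candidates lie in one envelope with bounded neighborhoods, that an entropy integral is bounded, and that the selected candidate converges to a correct one. Without such an envelope, the theorem does not say whether a plateau can be found, or whether another method would do better.

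Other work on variance estimation treats particular kinds of prior knowledge. Kojevnikov et al. [2021] use an observed network, and Lehner [2026] selects a spatial bandwidth. Kojevnikov and Song [2023] determine when consistent estimation is possible under a known clustering. Park and Kwon [2026] characterize minimax rates for a known graph of bounded degree with unknown means. When the graph is unknown, Aronow et al. [2018] maximize over compatible graphs and obtain conservative intervals. Hounyo [2026] proves an oracle inequality for choosing among finitely many covariance structures, in fixed dimension with repeated observations.

The closest general theory concerns linear functionals on unions of convex sets, in the white noise model [Cai and Low, 2004] and in related observation schemes [Juditsky and Nemirovski, 2020]. Its upper and lower bounds differ by a power of the logarithm of the number of sets. For a sieve, that logarithm can exceed $n$. Collier et al. [2017] find the exact rate for sparse normal means. For a single Gaussian vector, Arias-Castro et al. [2012] give a general lower bound for detecting a correlated subset and study its sharpness in particular classes. We know of no earlier characterization of the variance estimation rate for an arbitrary sieve.

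We give such a characterization up to a factor $\log n$. It applies to influence functions with summable covariances and concentrated quadratic forms (Condition 1). The candidates may be arbitrarily numerous, dense and non-nested, and the covariances may have either sign. We taper the candidates so that their estimates fluctuate together, and then select the one whose estimate changes least when any other candidate is added. The best tradeoff between fluctuation and bias defines the width $W(T)$. With known influence functions, the resulting estimator has error of order $W(T)/n$. Our main theorem shows that, for each sieve separately, no procedure improves on this by more than a constant times $\log n$.

Section 2 sets out the model, and section 3 constructs the estimator. Section 4 states the upper and lower bounds. Section 5 works out two examples, and section 6 discusses limitations. Proofs are in the appendices.

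**Notation conventions.** For matrices, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. The entrywise maximum is $A\vee B$, and $J$ is the matrix of ones. The matrix $Z$ is $n\times n$ with independent standard normal entries. Vector norms are Euclidean. The letter $C$ and the symbol $\asymp$ refer to universal constants. We assume $n\ge3$.

## 2 Target Parameter

Suppose the estimator satisfies

$$\psi_n-\psi_0=\frac1n\sum_{i=1}^nD_i(\theta_0)+o_P(n^{-1/2}).$$

The vector $D=(D_i(\theta_0):i)$ has mean zero and covariance matrix $\Sigma$. Write $\hat D=(D_i(\theta_n):i)$ for its estimate, which may be computed from the same data. The target is

$$\sigma_{0n}^2=\operatorname{VAR}\Big\{\frac1{\sqrt n}\sum_iD_i\Big\}=\frac1n\langle J,\Sigma\rangle.\tag{1}$$

A *candidate* is a symmetric set $G\subset\{1,\dots,n\}^2$ containing the diagonal. We view it as a graph, and do not count the diagonal in its degree. A *sieve* is any nonempty set $T$ of candidates. For example, a vector $\boldsymbol\tau$ of time-dependent lags gives the candidate

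$$G_{\boldsymbol\tau}=\{(i,j):|i-j|\le\min(\tau_i,\tau_j)\}.$$

The misspecification of the sieve is

$$\beta(T)=\min_{G\in T}\frac1n\sum_{(i,j)\notin G}|\Sigma_{ij}|.$$

It is zero when some candidate contains all correlated pairs.

**Condition 1.** *For a constant $\kappa$:*

1. *Short range: $\max_i\sum_j|\Sigma_{ij}|\le\kappa$.*
2. *Concentration: for every symmetric $A$ and every $t\ge1$,*
$$P\big\{|D^\top AD-\langle A,\Sigma\rangle|>\kappa(\sqrt t\,\|A\|_F+t\|A\|_{op})\big\}\le2e^{-t}.$$

A graph is a *dependency graph* for $D$ if any two disjoint vertex sets with no edge between them index independent subvectors.

**Proposition 1.** *If $D$ is Gaussian, Condition 1 holds with $\kappa=2\max_i\sum_j|\Sigma_{ij}|$. If the $D_i$ have sub-Gaussian norms at most $L$ and a dependency graph of maximum degree $K$, it holds with $\kappa=C_KL^2$, where $C_K$ depends only on $K$.*

Let $\mathcal M(T)$ consist of the mean zero laws that have $\beta(T)=0$ and satisfy Condition 1 with $\kappa=3$. The value 3 only fixes the units. Define the minimax error $R(T)$ as the infimum of those $r$ for which some estimator $S(D)$ satisfies

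$$\sup_{P\in\mathcal M(T)}P\{|S(D)-\sigma_{0n}^2|>r\}\le1/3.$$

## 3 Tapered Sieve Plateau Estimators

A correct candidate remains correct when it is merged with any other. Its estimate should therefore be insensitive to every merger. This describes a plateau without ordering the sieve. The procedure has one parameter $x\ge1$, which can be set to 1 unless the nuisance estimate converges slowly.

**Build the tapered estimates.**

1. Give each $G\in T$ a symmetric weight matrix $A_G$ with entries in $[0,1]$, chosen to attain the minimum in (3).

2. For each pair of candidates, form $A_G\vee A_{G'}$ and trim it as in section 3.2. Call the result $\tilde A_{G,G'}$.

3. Compute
$$\sigma_n^2(G,G')=\frac1n\hat D^\top\tilde A_{G,G'}\hat D.\tag{2}$$
This is symmetric in $G$ and $G'$.

**Select the flattest candidate.**

4. Choose $G_n\in T$ to minimize $\max_{G'\in T}|\sigma_n^2(G,G')-\sigma_n^2(G,G)|$.

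5. Report $\sigma_n^2=\sigma_n^2(G_n,G_n)$.

No step uses $\kappa$. Selection through estimators indexed by pairs follows Goldenshluger and Lepski [2011]; see also Cai and Low [2004] and Juditsky and Nemirovski [2020]. The weights play the role of the flat-top kernels of Politis and Romano [1995].

### 3.1 Width of a Sieve

Let $\mathcal C_G$ be the set of symmetric matrices that have nonnegative entries, vanish off $G$, and have row sums at most one. The largest covariance mass that a symmetric matrix $A$ can miss on this set is

$$b_G(A)=\max_{\Theta\in\mathcal C_G}\langle\Theta,J-A\rangle.$$

The *width* of the sieve is

$$W(T)=\min_{(A_G:\,G\in T)}\Big\{\mathbb E\max_{G\in T}|\langle Z,A_G\rangle|+\max_{G\in T}b_G(A_G)\Big\},\tag{3}$$

where each $A_G$ is symmetric with entries in $[0,1]$. This convex program does not involve the data.

Three feasible choices give useful bounds. Zero weights give $W(T)\le n$. The indicator of the union of all candidates gives $W(T)\le|\bigcup_{G\in T}G|^{1/2}$. The indicators of the individual candidates give

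$$W(T)\le\big\{2\log(2|T|)\max_{G\in T}|G|\big\}^{1/2}.\tag{4}$$

### 3.2 Trimming

A quadratic form $D^\top AD$ can have heavier tails than $\langle Z,A\rangle$ when $A$ has large eigenvalues. We remove these eigenvalues one scale at a time.

Let $\mathcal B=\{A_G\vee A_{G'}:G,G'\in T\}$ and $\omega=\mathbb E\max_{B\in\mathcal B}|\langle Z,B\rangle|$. The majorizing measure theorem [Talagrand, 2014, chapter 2] supplies sets $\mathcal B_k\subset\mathcal B$ with $|\mathcal B_k|\le2^{2^k}$, and points $B_k\in\mathcal B_k$ for each $B\in\mathcal B$, such that

$$\sum_{k\ge0}2^{k/2}\|B-B_k\|_F\le C\omega.$$

We may take $B_k=B$ for large $k$. Since $\|B\|_F\le\sqrt{\pi/2}\,\omega$, we may also replace $B_0$ by zero. The increments $H_k=B_k-B_{k-1}$ then satisfy

$$B=\sum_{k\ge1}H_k,\qquad\sum_{k\ge1}2^{k/2}\|H_k\|_F\le C\omega.\tag{5}$$

Obtain $\tilde H_k$ from $H_k$ by setting to zero all eigenvalues whose absolute value exceeds $\|H_k\|_F/\sqrt{x2^k}$. The trimmed version of $B$ is $\tilde B=\sum_k\tilde H_k$.

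## 4 Supporting Theory

Theorem 1 bounds the error of the whole procedure, including the selection step. Theorem 2 shows that the width is an obstacle for every procedure.

**Theorem 1.** *Let $T$ be any sieve, let $x\ge1$, and assume Condition 1. For every $t\ge x$, with probability at least $1-e^{-t}$,*

$$|\sigma_n^2-\sigma_{0n}^2|\le C\,\frac{W(T)}n\cdot\frac{\kappa t+\|\hat D-D\|^2}{\sqrt x}+3\beta(T).$$

Theorem 1 is proved in Appendix A. It needs neither sample splitting nor an entropy condition on the nuisance estimator. Taking $t$ to be a large multiple of $x$ and applying Slutsky's lemma gives the following consequence.

**Corollary 1.** *Let $T_n$ be any sequence of sieves, and assume Condition 1 with fixed $\kappa$. Suppose $n^{-1}\|\hat D-D\|^2=O_P(\delta_n^2)$ for a known $\delta_n\ge n^{-1/2}$, and set $x=n\delta_n^2$. Then*

$$\sigma_n^2-\sigma_{0n}^2=O_P\big\{W(T_n)\delta_n/\sqrt n+\beta(T_n)\big\}.$$

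*Suppose also that this rate tends to zero, that $\liminf\sigma_{0n}^2>0$, and that $\sqrt n(\psi_n-\psi_0)/\sigma_{0n}$ is asymptotically standard normal. Then $\psi_n\pm z_{1-\alpha/2}\sqrt{\max(\sigma_n^2,0)/n}$ has asymptotic coverage $1-\alpha$.*

For the sample mean of observations with a common expectation, $\mathbb E\|\hat D-D\|^2=\sigma_{0n}^2\le\kappa$. Thus $x=1$ gives the rate $W(T_n)/n$ on a correctly specified sieve.

Davies and van der Laan [2014] work with bounded, locally dependent influence functions and an envelope whose neighborhoods have size at most $K$. In that setting $W(T)\le\sqrt{Kn}$ regardless of entropy, and Corollary 1 gives the rate $n^{-1/2}+\delta_n$. Their nuisance term is a difference of expectations and can be smaller than $\delta_n$. Our improvement concerns the sieve and its selection, and we do not claim optimality in $\delta_n$.

**Theorem 2.** *Let $T$ be any sieve and $S(D)$ any estimator. There are $G\in T$ and $\Theta\in\mathcal C_G$ such that, when $D\sim\mathcal N(0,I+\Theta/2)$,*

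$$P\Big\{|S(D)-\sigma_{0n}^2|\ge\frac{W(T)}{288\,n\log n}\Big\}\ge\frac38.$$

*Consequently,*

$$\frac{W(T)}{288\,n\log n}\le R(T)\le C\,\frac{W(T)}n,$$

*and the estimator of section 3 with $x=1$ and $\hat D=D$ attains the upper bound.*

Theorem 2 is proved in Appendix B. Duality in (3) produces a prior on covariance matrices whose linear functionals are sub-Gaussian. We must show that no statistic, quadratic or otherwise, can reliably detect a small multiple of a draw from this prior. In a normal means model, the relevant second moment would involve only the inner product of two independent draws $\Theta,\Theta'$. With one realization of a dependent vector, it involves every trace $\operatorname{tr}\{(\Theta\Theta')^j\}$. The main step, Lemma 4, controls these traces by an inequality for alternating walks.

The lower bound persists for bounded data. If $X\sim\mathcal N(0,\Xi)$ and $D_i=\sin X_i$, then

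$$\mathbb ED_iD_j=e^{-(\Xi_{ii}+\Xi_{jj})/2}\sinh\Xi_{ij}.$$

When $\Xi=I+a\Theta$ with $0<a\le1/2$ and $\Theta\in\mathcal C_G$, this exceeds its value at $\Xi=I$ by at least $e^{-3}a\Theta_{ij}$. Transforming the data cannot increase total variation distance. The proof therefore also applies to bounded variables with nonnegative covariances and a dependency graph in $T$, with the lower bound multiplied by $e^{-3}$.

## 5 Examples: Sparse Graphs and Time-Varying Lags

In the following two examples, an explicit prior removes the logarithmic gap. Both results are proved in Appendix C.

### 5.1 A List of Sparse Graphs

Suppose the candidates come from different distances, networks or clusterings. Each is sparse, but their union may be the complete graph.

**Corollary 2.** *Let $N\ge1$ and $1\le d\le n/2$ be integers. Over sieves with at most $N$ candidates, each of maximum degree at most $d$,*

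$$\max_TR(T)\asymp\min\Big\{1,\sqrt{d\log(2N)/n}\Big\}.$$

Thus all such sieves permit uniformly consistent estimation over $\mathcal M(T)$ if and only if $d\log(2N)=o(n)$.

### 5.2 Lags with a Bounded Average

Suppose the lag may vary arbitrarily over time, and only its average is bounded. Let

$$T_d=\Big\{G_{\boldsymbol\tau}:\tau_i\in\{0,1,2,\dots\},\ \frac1n\sum_i\tau_i\le d\Big\}.$$

This sieve has exponentially many members, and its envelope has neighborhoods of order $n$. None of the three elementary bounds in section 3.1 gives consistency.

**Corollary 3.** *For integers $1\le d\le n/4$,*

$$R(T_d)\asymp W(T_d)/n\asymp(d/n)^{1/3}.$$

## 6 Discussion and Future Directions

Under Condition 1, a plateau rule with suitable weights is minimax on every sieve up to a factor $\log n$. The relevant measure of size is the width after tapering, which can be small even when the entropy and the envelope are both large.

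We have not determined the smallest possible gap in Theorem 2. Since $W(T)\le n$, the theorem alone does not decide whether a borderline sieve permits consistent estimation. Its rate is also a worst case over the sieve, and does not reward a true graph that is unusually simple. Finally, the construction can be expensive for a large sieve, and we have not studied it numerically. Efficient implementations and extensions to heavy tails remain open.

## APPENDIX A. Proofs of Proposition 1 and Theorem 1

We use the following consequence of the Sudakov–Fernique inequality [Vershynin, 2018, chapter 7]. Let $X,Y$ be centered Gaussian processes on a finite set, with $\mathbb EX_s^2\le\mathbb EY_s^2$ and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$. Adjoining an index at which both vanish and using symmetry gives

$$\mathbb E\max_s|X_s|\le2\,\mathbb E\max_s|Y_s|.\tag{6}$$

**Proof of Proposition 1.** In the Gaussian case, the centered quadratic form is distributed as $\sum_i\lambda_i(g_i^2-1)$. Here the $g_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. For $2|u|<1$ we have $\log\mathbb Ee^{u(g_i^2-1)}\le u^2/(1-2|u|)$. As in Laurent and Massart [2000], Chernoff's method bounds each tail beyond $2\sqrt t\|\lambda\|+2t\max_i|\lambda_i|$ by $e^{-t}$. The claim follows from $\|\Sigma\|_{op}\le\max_i\sum_j|\Sigma_{ij}|$.

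In the second case, the row sums are at most $C(K+1)L^2$. By Markov's inequality with $p=t$, it suffices to show that for $p\ge1$,

$$\|D^\top AD-\langle A,\Sigma\rangle\|_{L^p}\le C_KL^2(\sqrt p\,\|A\|_F+p\|A\|_{op}).\tag{7}$$

For independent coordinates, this is the Hanson–Wright inequality [Rudelson and Vershynin, 2013].

Write $A=A'+A''$, where $A'$ retains the pairs at graph distance at most two. Each row has at most $K^2+1$ such pairs, so $\|A''\|_{op}\le(K^2+2)\|A\|_{op}$. Greedy coloring divides these pairs into a number of classes depending only on $K$, with disjoint, nonadjacent vertex sets within each class. The products $D_iD_j$ within a class are independent and sub-exponential. Bernstein's inequality and the triangle inequality bound the contribution of $A'$ by the right side of (7).

For $A''$, give the vertices independent uniform labels, independently of $D$. Let $U$ be the set of vertices whose label is smaller than those of all their neighbors. Then $U$ contains no edge, and $p_i=P(i\in U)\ge1/(K+1)$. Vertices at distance at least three belong to $U$ independently. If $P_U$ is the diagonal matrix with entries $1\{i\in U\}/p_i$, it follows that

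$$D^\top A''D=\mathbb E_U[D^\top P_UA''P_UD].$$

For fixed $U$, the form on the right has mean zero and involves independent coordinates. Also $\|P_U\|_{op}\le K+1$. The Hanson–Wright and Minkowski inequalities complete the proof of (7). □

**Lemma 1.** *Assume Condition 1 and let $t\ge x$. With probability at least $1-e^{-t}$, simultaneously for all $B\in\mathcal B$ and $y\in\mathbb R^n$,*

$$|y^\top\tilde By-\langle B,\Sigma\rangle|\le C\omega\,\frac{\kappa t+\|y-D\|^2}{\sqrt x}.$$

**Proof.** Let $H$ be an increment at level $k$, and put $h=\|H\|_F$ and $r=x2^k$. We have $\|\tilde H\|_F\le h$ and $\|\tilde H\|_{op}\le h/\sqrt r$. At most $r$ eigenvalues were removed, so their absolute values sum to at most $\sqrt r\,h$. Since $\|\Sigma\|_{op}\le\kappa$,

$$|\langle H-\tilde H,\Sigma\rangle|\le\kappa\sqrt r\,h\le2^{k/2}h\,\kappa t/\sqrt x.$$

Apply the concentration condition to $\tilde H$ and to $\tilde H^2$, with $4t2^k$ in place of $t$. Outside an event of probability $4e^{-4t2^k}$,

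$$|D^\top\tilde HD-\langle\tilde H,\Sigma\rangle|\le6\cdot2^{k/2}h\,\kappa t/\sqrt x$$

and

$$\|\tilde HD\|^2\le\kappa h^2\big(1+2\sqrt{t/x}+4t/x\big)\le7\kappa h^2t/x.$$

There are at most $2^{2^{k+1}}$ increments at level $k$. The total failure probability is therefore at most $\sum_{k\ge1}4e^{-2t2^k}\le e^{-t}$.

On the remaining event, for every $y$,

$$|y^\top\tilde Hy-D^\top\tilde HD|\le2\|y-D\|\,\|\tilde HD\|+\|\tilde H\|_{op}\|y-D\|^2\le h\,\frac{7\kappa t+2\|y-D\|^2}{\sqrt x}.$$

Add the three error terms and sum over $k$ using (5). □

**Proof of Theorem 1.** For real numbers, $(a\vee b-a'\vee b')^2\le(a-a')^2+(b-b')^2$. We can therefore use (6) to compare $\langle Z,A_G\vee A_{G'}\rangle$ with $\langle Z,A_G\rangle+\langle Z',A_{G'}\rangle$, where $Z'$ is an independent copy of $Z$. This gives $\omega\le4W(T)$.

Let $G_0$ attain $\beta(T)$. The matrix with entries $|\Sigma_{ij}|1\{(i,j)\in G_0\}/\kappa$ belongs to $\mathcal C_{G_0}$. For every $G'$ we have, entrywise, $0\le J-A_{G_0}\vee A_{G'}\le J-A_{G_0}\le J$. Hence

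$$|\langle J-A_{G_0}\vee A_{G'},\Sigma\rangle|\le\kappa W(T)+n\beta(T).$$

Lemma 1 with $y=\hat D$, together with $t/\sqrt x\ge1$, now gives

$$\varepsilon\equiv\max_{G'}|\sigma_n^2(G_0,G')-\sigma_{0n}^2|\le C\,\frac{W(T)}n\cdot\frac{\kappa t+\|\hat D-D\|^2}{\sqrt x}+\beta(T).$$

The criterion in step 4 is at most $2\varepsilon$ at $G_0$, and hence also at $G_n$. By the symmetry of (2),

$$|\sigma_n^2-\sigma_{0n}^2|\le|\sigma_n^2(G_n,G_n)-\sigma_n^2(G_n,G_0)|+|\sigma_n^2(G_0,G_n)-\sigma_{0n}^2|\le3\varepsilon.\qquad\square$$

## APPENDIX B. Proof of Theorem 2

Every law on matrices in this appendix has finite support in $\bigcup_{G\in T}\mathcal C_G$. Such matrices have entries in $[0,1]$, operator norm at most one, and total sum at most $n$. We write $M_\nu$ for the mean of $\nu$ and $\mathrm{KL}$ for relative entropy. We use the Gibbs identity

$$\mathbb E_\mu g-\mathrm{KL}(\mu\|\pi)=\log\mathbb E_\pi e^g-\mathrm{KL}(\mu\|\pi_g),\qquad d\pi_g\propto e^g\,d\pi.\tag{8}$$

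The first lemma is the usual second moment method [Ingster and Suslina, 2003]. Its determinant formula also appears in Cai and Wu [2020].

**Lemma 2.** *Let $0<a\le1/2$, and let $\Theta,\Theta'$ be independent with law $\pi$. Suppose $\langle J,\Theta\rangle\ge L$ almost surely and*

$$\mathbb E\det(I-a^2\Theta\Theta')^{-1/2}\le5/4.\tag{9}$$

*Then every estimator has error at least $aL/(2n)$ with probability at least $3/8$, either under $\mathcal N(0,I)$ or under $\mathcal N(0,I+a\Theta)$ for some $\Theta$ in the support of $\pi$. In particular, $R(T)\ge aL/(2n)$.*

**Proof.** Put $\Xi=I+a\Theta$ and $\Xi'=I+a\Theta'$. Under $\mathcal N(0,I)$, the product of the two likelihood ratios has expectation

$$\{\det\Xi\,\det(\Xi^{-1}+\Xi'^{-1}-I)\,\det\Xi'\}^{-1/2}=\det(I-a^2\Theta\Theta')^{-1/2}.$$

The mixture over $\pi$ thus has chi-square divergence at most $1/4$ from $\mathcal N(0,I)$, and total variation distance at most $1/4$. The two error probabilities of any test sum to at least $3/4$. Apply this to the test that compares the estimator with $1+aL/(2n)$. All these Gaussian laws belong to $\mathcal M(T)$ by Proposition 1. □

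### B.1 A Prior from the Width

Deriving a hard subproblem by duality is in the spirit of Donoho [1994]. The representation of a Gaussian maximum through couplings, used below, goes back to Fernique [1976].

**Lemma 3.** *There is a law $\pi$ under which $\langle J,\Theta\rangle\ge W(T)/6$ almost surely, and such that*

$$\|M_\nu\|_F^2\le2+2\,\mathrm{KL}(\nu\|\pi)\quad\text{for every }\nu.\tag{10}$$

**Proof.** For an arbitrary family $B=(B_G)$ of symmetric matrices, set

$$F(B)=\mathbb E\max_G\{|\langle Z,B_G\rangle|+b_G(B_G)\},\qquad V=\inf_BF(B).$$

Setting symmetric pairs of entries to zero preserves $\mathcal C_G$. Therefore $b_G(B_G)=\max_{\Theta\in\mathcal C_G}\langle\Theta,(J-B_G)_+\rangle\ge0$, where the positive part is entrywise. Clipping the entries of $B_G$ to $[0,1]$ does not increase this quantity. By (6), it at most doubles $\mathbb E\max_G|\langle Z,B_G\rangle|$. Hence $W(T)\le3V$. If $V=0$, take $\Theta=0$. Assume from now on that $V>0$.

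Let $Z_s=(Z+Z^\top)/2$. Consider all couplings of $Z$ with a candidate $\Gamma\in T$ and a sign $\epsilon$. Let $\mathcal K$ be the set of resulting tuples $(p_G,Y_G,H_G)_{G\in T}$, where

$$p_G=P(\Gamma=G),\qquad Y_G=\mathbb E[\epsilon Z_s1\{\Gamma=G\}],\qquad H_G\in p_G\,\mathcal C_G.$$

This set is convex. It is compact because the conditional probabilities of $(\Gamma,\epsilon)$ given $Z$ range over a weakly compact subset of $L^2$. Choosing the best candidate and sign for each $Z$ shows that

$$F(B)=\max_{\mathcal K}\sum_G\{\langle H_G,J\rangle+\langle Y_G-H_G,B_G\rangle\}.$$

The objective is affine in each argument and $\mathcal K$ is compact, so the infimum and maximum can be exchanged [Sion, 1958]. The infimum over $B$ is $-\infty$ unless $Y_G=H_G$ for all $G$. Thus there is a coupling for which

$$\Theta_*\equiv\mathbb E[\epsilon Z_s\mid\Gamma]\in\mathcal C_\Gamma,\qquad\mathbb E\langle J,\Theta_*\rangle=V.$$

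Let $\pi_*$ be the law of $\Theta_*$. For symmetric $U$, Jensen's inequality gives

$$\mathbb Ee^{\langle U,\Theta_*\rangle}\le\mathbb Ee^{|\langle U,Z\rangle|}\le2e^{\|U\|_F^2/2}.$$

Using (8) with $g(\Theta)=\langle M_\nu,\Theta\rangle$, we obtain $\|M_\nu\|_F^2\le2\log2+2\,\mathrm{KL}(\nu\|\pi_*)$.

There is an $s\ge1$ with $P\{\langle J,\Theta_*\rangle\ge sV/2\}\ge s^{-2}$. Otherwise, integrating the tail would give $V<(V/2)(1+\int_1^\infty s^{-2}ds)=V$. Let $\pi$ be the law of $\Theta_*/s$ conditional on this event. Then $\langle J,\Theta\rangle\ge V/2\ge W(T)/6$ under $\pi$. Conditioning changes relative entropy by at most $2\log s$, so

$$\|M_\nu\|_F^2\le2s^{-2}\{\log2+2\log s+\mathrm{KL}(\nu\|\pi)\}\le2+2\,\mathrm{KL}(\nu\|\pi).\qquad\square$$

### B.2 Alternating Walks

Call $\nu$ *stable* if $\|M_\mu-M_\nu\|_F^2\le8\,\mathrm{KL}(\mu\|\nu)$ for every $\mu$.

**Lemma 4.** *Let $\Theta\sim\nu$ and $\Theta'\sim\nu'$ be independent, with both laws stable. Put $Q=\|M_\nu\|_F^2+\|M_{\nu'}\|_F^2$. For every integer $j\ge1$,*

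$$\mathbb E\operatorname{tr}\{(\Theta\Theta')^j\}\le2+2jQ\,(16j\log n)^{j-1}.$$

**Proof.** Fix $j$, and write $M=M_\nu$, $M'=M_{\nu'}$ and $\Delta=8j\log n$.

*Tilting.* For a list $\mathbf e$ of pairs of indices, with repetitions allowed, define

$$m(\mathbf e)=\mathbb E_\nu\prod_{e\in\mathbf e}\Theta_e,\qquad\bar m(\mathbf e)=m(\mathbf e)\,1\{m(\mathbf e)\ge n^{-j}\}.$$

The empty product is one, and extending a list cannot increase $m$. If $\bar m(\mathbf e)>0$, let $M^{\mathbf e}$ be the mean of the law with density $\prod_{e\in\mathbf e}\Theta_e/m(\mathbf e)$ with respect to $\nu$. This density is at most $n^j$. By stability and the definition of $M^{\mathbf e}$,

$$\|M^{\mathbf e}-M\|_F^2\le\Delta,\qquad\bar m(\mathbf e,f)\le\bar m(\mathbf e)M^{\mathbf e}_f\quad\text{for every pair }f.\tag{11}$$

Primes denote the same objects for $\nu'$.

*Truncation.* The expected trace is a sum over closed walks of length $2j$. Color their steps alternately red and blue. A walk with red list $\mathbf e$ and blue list $\mathbf e'$ has weight $m(\mathbf e)m'(\mathbf e')$. Each of the $2j$ positions lies in exactly one blue step. Hence the sum of $m'(\mathbf e')$ over all closed walks is $\mathbb E\langle J,\Theta'\rangle^j\le n^j$.

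It follows that walks with $m(\mathbf e)<n^{-j}$ contribute at most one. The same holds with the colors exchanged, so

$$\mathbb E\operatorname{tr}\{(\Theta\Theta')^j\}\le2+\sum_{\text{closed walks}}\bar m(\mathbf e)\bar m'(\mathbf e').\tag{12}$$

*Open walks.* Consider walks $\gamma=(v_0,\dots,v_k)$. A coloring pattern assigns alternating colors to the $k$ steps and to one further step beyond each end. There are two patterns. Give $\gamma$ the weight $p(\gamma)=\bar m(\mathbf e)\bar m'(\mathbf e')$, using only its $k$ actual steps. We sum only over walks of positive weight. Their subwalks also have positive weight.

Write $A_{v\cdot}$ for row $v$ of $A$. At an endpoint $v$ whose further step is red, define

$$w=\max(\|M_{v\cdot}\|,\|M'_{v\cdot}\|),\qquad\rho=\|M^{\mathbf e}_{v\cdot}\|,\qquad\eta=\|(M^{\mathbf e}-M)_{v\cdot}\|.$$

If the further step is blue, use the primed objects in $\rho$ and $\eta$. In both cases $\rho\le w+\eta$. The quantity $w$ depends only on $v$, and $\sum_vw(v)^2\le Q$.

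Use subscripts $L$ and $R$ for the two endpoints. For $\phi,\psi\in\{w,\rho,\eta\}$, let $S_k[\phi,\psi]$ be the larger, over the two patterns, of $\sum_\gamma p(\gamma)\phi_L\psi_R$. Reversing walks shows that $S_k[\phi,\psi]=S_k[\psi,\phi]$. We claim that

$$S_k[w,w]\le Q\qquad(k\ge0),\tag{13}$$

$$S_k[w,\eta]\le\sqrt\Delta\,S_{k-1}[w,\rho]\qquad(k\ge1),\tag{14}$$

$$S_k[\eta,\eta]\le\Delta\,S_{k-2}[\rho,\rho]\qquad(k\ge2\text{ even}).\tag{15}$$

For (13), remove the truncation. The sum becomes the expectation of $w^\top\Pi w$, where $\Pi$ is an alternating product of $\Theta$ and $\Theta'$. Its operator norm is at most one.

For (14), suppose the last step is red; the other case is symmetric. Fix the walk $\gamma^-$ formed by the first $k-1$ steps, with lists $\mathbf e,\mathbf e'$. Adding the last step does not change the blue list. By (11) and Cauchy–Schwarz,

$$\sum_{v_k}p(\gamma)\eta_R(\gamma)\le p(\gamma^-)\sum_vM^{\mathbf e}_{v_{k-1},v}\,\|(M'^{\,\mathbf e'}-M')_{v\cdot}\|\le\sqrt\Delta\,p(\gamma^-)\rho_R(\gamma^-).$$

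Multiply by $w(v_0)$ and sum over $\gamma^-$.

For (15), the first and last steps have different colors. Suppose the first is red. Fix the inner walk $\gamma^\circ=(v_1,\dots,v_{k-1})$, with lists $\mathbf e,\mathbf e'$. For endpoints $v_0=u$ and $v_k=v$, put $f_u=(u,v_1)$, $f'_v=(v_{k-1},v)$ and

$$\alpha_u=\frac{\bar m(\mathbf e,f_u)}{\bar m(\mathbf e)},\qquad\alpha'_v=\frac{\bar m'(\mathbf e',f'_v)}{\bar m'(\mathbf e')}.$$

Then $p(\gamma)=p(\gamma^\circ)\alpha_u\alpha'_v$. By (11), $\|\alpha\|\le\rho_L(\gamma^\circ)$ and $\|\alpha'\|\le\rho_R(\gamma^\circ)$. The further step of $\gamma$ is red on the right and blue on the left, so

$$\eta_R=\|(M^{\mathbf e,f_u}-M)_{v\cdot}\|,\qquad\eta_L=\|(M'^{\,\mathbf e',f'_v}-M')_{u\cdot}\|.$$

By (11) again, $\sum_v\eta_R^2\le\Delta$ for each $u$ with $\alpha_u>0$, and $\sum_u\eta_L^2\le\Delta$ for each $v$ with $\alpha'_v>0$. Pair each step with the deviation at the opposite end and apply Cauchy–Schwarz:

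$$\sum_{u,v}(\alpha_u\eta_R)(\alpha'_v\eta_L)\le\Big(\sum_{u,v}\alpha_u^2\eta_R^2\Big)^{1/2}\Big(\sum_{u,v}\alpha_v'^2\eta_L^2\Big)^{1/2}\le\Delta\|\alpha\|\,\|\alpha'\|.$$

Multiplying by $p(\gamma^\circ)$ and summing proves (15).

*Solving the recursions.* Put $\Lambda=1+\sqrt\Delta$. For walks of length zero, $\eta=0$. Induction using (13) and (14) shows that $S_k[w,\rho]$ and $S_k[w,\eta]$ are both at most $Q\Lambda^k$. Moreover,

$$\rho_L\rho_R\le w_L\rho_R+\eta_Lw_R+\eta_L\eta_R.$$

For even $k\ge2$, (15) therefore gives $S_k[\rho,\rho]\le2Q\Lambda^k+\Lambda^2S_{k-2}[\rho,\rho]$. Since $S_0[\rho,\rho]\le Q$, we obtain $S_k[\rho,\rho]\le(k+1)Q\Lambda^k$ for all even $k$.

Finally, delete one position and its two incident steps from each closed walk in (12). These steps have different colors. By (11) and Cauchy–Schwarz in the deleted vertex, the sum in (12) is at most $S_{2j-2}[\rho,\rho]$. The lemma follows because $\Lambda^2\le16j\log n$. □

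### B.3 The Second Moment

Let $\pi$ be the prior of Lemma 3, and set

$$a=\frac1{24\log n},\qquad q=\lceil\log n\rceil,\qquad h(\Theta,\Theta')=\sum_{j=1}^qa^{2j}\operatorname{tr}\{(\Theta\Theta')^j\}.$$

This prior need not be stable. We pass to stable laws through an entropy-penalized maximization, and then expand powers of $h$ into nonnegative products. These two devices have counterparts in communication complexity, in the dense-source decompositions of Göös et al. [2016] and the rectangle arguments of Kol et al. [2019].

**Lemma 5.** *For all laws $\nu,\nu'$ on the support of $\pi$,*

$$\mathbb E_{\nu\otimes\nu'}h\le12a^2\{2+\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\nu'\|\pi)\}.$$

**Proof.** Let $Q$ be as in Lemma 4, and let $\mathcal D$ be the sum of the two relative entropies. By compactness, the function

$$\Phi(\nu,\nu')=\frac{\mathbb E_{\nu\otimes\nu'}h}{12a^2}+\frac Q8-\mathcal D$$

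attains its maximum. It suffices to show that this maximum is at most 2.

Let $(\nu,\nu')$ be a maximizer. Expanding $\|M_\mu\|_F^2$ around $M_\nu$ gives a function $g$, not depending on $\mu$, such that

$$\Phi(\mu,\nu')=\mathbb E_\mu g-\mathrm{KL}(\mu\|\pi)+\tfrac18\|M_\mu-M_\nu\|_F^2.$$

By (8), this equals $\log\mathbb E_\pi e^g-\mathrm{KL}(\mu\|\pi_g)+\frac18\|M_\mu-M_\nu\|_F^2$. Comparing $\mu=\nu$ with $\mu=\pi_g$ shows that $\nu=\pi_g$. Maximality then says exactly that $\nu$ is stable. The same argument applies to $\nu'$.

For $j\le q\le2\log n$ we have $16ja^2\log n\le1/18$. At the maximizer, Lemma 4 thus yields

$$\mathbb E_{\nu\otimes\nu'}h\le\frac{2a^2}{1-a^2}+2a^2Q\sum_{j\ge1}j\,18^{1-j}\le3a^2(1+Q).$$

By (10), $Q\le4+2\mathcal D$. Hence $\Phi\le\frac14+\frac38Q-\mathcal D\le2$. □

**Proof of Theorem 2.** Expanding the traces writes $h$ as a sum of $N_0$ products $\phi(\Theta)\psi(\Theta')$ with $0\le\phi,\psi\le1$, where $n^2\le N_0\le2n^{2q}$. In particular,

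$$2\le\log(4N_0)\le6\log^2n,\qquad12a^2\log(4N_0)\le1/8.$$

Let $\mu_k=\mathbb E_{\pi\otimes\pi}h^k$. The power $h^k$ is a sum of $N_0^k$ products $\phi_i(\Theta)\psi_i(\Theta')$ of the same kind. Put $r_i=\mathbb E_\pi\phi_i\,\mathbb E_\pi\psi_i$, so that $\sum_ir_i=\mu_k$. Discard the terms with $r_i=0$.

Tilting $\pi$ by $\phi_i$ and by $\psi_i$ gives two laws whose relative entropies sum to at most $\log(1/r_i)$. Lemma 5 gives

$$\mu_{k+1}\le12a^2\sum_ir_i\{2+\log(1/r_i)\}.$$

For all $r,z>0$ we have $r\log(1/r)\le r\log z+1/z$. Taking $z=(4N_0)^k$ yields

$$\mu_{k+1}\le12a^2\big[\{2+k\log(4N_0)\}\mu_k+4^{-k}\big]\le\tfrac18\{(k+1)\mu_k+4^{-k}\}.$$

Starting from $\mu_0=1$, induction gives $\mu_k\le k!\,4^{-k}$. Hence $\mathbb Ee^{h/2}\le8/7$.

Every trace $\operatorname{tr}\{(\Theta\Theta')^j\}$ lies in $[0,n]$, and $na^{2q}\le1$. Therefore

$$-\tfrac12\log\det(I-a^2\Theta\Theta')=\sum_{j\ge1}\frac{a^{2j}}{2j}\operatorname{tr}\{(\Theta\Theta')^j\}\le\frac h2+a^2.$$

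Since $(8/7)e^{a^2}\le5/4$, condition (9) holds. Lemma 2 with $L=W(T)/6$ proves the lower bounds. The upper bound is Theorem 1 with $x=1$, $t=2$ and $\hat D=D$. □

## APPENDIX C. Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** The upper bound follows from Theorem 2, inequality (4) and $W(T)\le n$.

For the lower bound, put $m=\lfloor n/(2d)\rfloor$. Choose $2m$ disjoint blocks of size $d$. Let $u_1,\dots,u_m,v_1,\dots,v_m$ be their indicator vectors divided by $\sqrt d$. For a permutation $s$ of $\{1,\dots,m\}$, set

$$\Theta_s=\sum_i\big(u_iv_{s(i)}^\top+v_{s(i)}u_i^\top\big).$$

Its support has maximum degree $d$, its row sums are at most one, and $\langle J,\Theta_s\rangle=2md\ge n/2$. If $P$ is the permutation matrix of $s^{-1}s'$, then

$$\det(I-a^2\Theta_s\Theta_{s'})^{-1/2}=\det(I-a^2P)^{-1}.$$

By Molien's formula for the symmetric group [Stanley, 1979], the average of the right side over uniform $P$ is $\prod_{i=1}^m(1-a^{2i})^{-1}$.

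Draw $N$ independent uniform permutations, and let $\pi$ be the empirical law of their matrices. Take $a^2=\min\{1,\log(2N)/m\}/32$. Separating equal and unequal draws, the expected value of the left side of (9) is at most

$$\prod_{i\ge1}(1-a^{2i})^{-1}+\frac{(1-a^2)^{-m}-1}N\le\frac{31}{30}+\frac{(2N)^{1/16}-1}N\le\frac{31}{30}+\frac18<\frac54.$$

Some choice of permutations therefore satisfies (9). Their supports, with the diagonal added, form a sieve for which Lemma 2 gives $R(T)\ge a/4$. This has the required order. □

**Proof of Corollary 3.** For an integer $m\ge1$, give every candidate the weights $A_{ij}=1\{|i-j|\le m\}$. Then $\|A\|_F^2\le3nm$. Only rows with $\tau_i>m$ contribute to $b_{G_{\boldsymbol\tau}}(A)$, and there are at most $nd/m$ such rows. Thus

$$W(T_d)\le\sqrt{3nm}+nd/m.$$

Taking $m=\lceil(nd^2)^{1/3}\rceil$ gives $W(T_d)/n\le C(d/n)^{1/3}$.

For the lower bound, put $k=\lfloor\{n/(4d)\}^{1/3}\rfloor\ge1$. Take $k^2$ disjoint time segments, each made of $2k$ consecutive blocks of length $d$. In each segment, choose one of the first $k$ blocks and one of the last $k$. Make all choices uniformly and independently. If $u,v$ are the two normalized indicators, the segment contributes $uv^\top+vu^\top$ to $\Theta$.

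Give lag $2kd$ to the $2dk^2$ chosen observations and lag zero to the others. The total lag is $4d^2k^3\le nd$, so $\Theta\in\mathcal C_G$ for some $G\in T_d$. Also $\langle J,\Theta\rangle=2dk^2$.

For two independent draws, a segment contributes the factor $(1-a^2)^{-1}$ to $\det(I-a^2\Theta\Theta')^{-1/2}$ if both of its chosen blocks agree. Otherwise it contributes the factor one. With $a=1/3$, the expectation in (9) is

$$\Big(1+\frac1{8k^2}\Big)^{k^2}\le e^{1/8}<\frac54.$$

Lemma 2 gives $R(T_d)\ge dk^2/(3n)\asymp(d/n)^{1/3}$. Together with $R(T_d)\le CW(T_d)/n$, this proves both claims. □
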